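\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{Limit Laws for the Error of the Strang Projector-Splitting
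Integrator with Overestimated Rank and Small Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forcing tuned to the stepsize is known to destroy the second order of
the Strang projector-splitting integrator. We show that arbitrarily
small noise can do the same on a fixed equation, and we determine the
loss exactly. Consider a $C^2$ field with bounded values and derivatives
that is tangent to the $m\times n$ matrices of rank $r$, and a solution
of rank $k$ with $1\le k<r$. The subflows are exact, and rounding is
modeled by independent Gaussian errors of any size $0<\eta\le h^{5/2}$
in the QR factorizations. If $m,n\ge r+2$, the global error divided by
$h^2\sqrt{\log(1/h)}$ has a Gaussian limit. If $m=n=r+1$ and $k=r-1$,
the scale is $h^2\log(1/h)$ and the limit is of hyperbolic secant type.
The limits do not depend on $\eta$. They are nonzero unless an explicit
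bracket vanishes at the initial value, and there are autonomous examples
in which it does not. For $m,n\ge r+2$ we also bound the error of the
perturbed method in probability by $Ch^2\log(1/h)$, uniformly in all
singular values.
\end{abstract}

\section{Introduction}

Let $A(t)\in\R^{m\times n}$ be the solution of
\begin{equation}\label{eq:ode}
 \dot A(t)=F(t,A(t)),\qquad A(0)=A^0.
\end{equation}
In dynamical low-rank approximation \cite{KL} one follows $A(t)$ on the
manifold of rank-$r$ matrices. The projector-splitting integrator
\cite{LO} does this by updating the factors of $Y=USV^\top$ in turn. Its
error is at most $C(\delta+\eps+h)$, with $\delta$ the initial error,
$\eps$ the tangency defect, and $C$ independent of the singular values
\cite{KLW}. Since the right rank is rarely known, $r$ is often chosen
too large. For explicitly given $A(t)$, Lubich and Oseledets bound the
effect of the redundant directions by a term that is again of first
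order in $h$ \cite[Theorem~4.2]{LO}.

The Strang variant usually shows order two in experiments \cite{CEKL}.
Bounds of order two and higher that are uniform in the singular values
have been proved for other integrators \cite{KV,CEKL,ZH}, but Zhang
\cite{Z} showed that the Strang method has none. He constructs
$3\times3$ equations whose forcing, of period $4h$, turns the directions
of a singular value of size $h^3$. Along a sequence of stepsizes he
obtains an error of at least $ch^2\sqrt{\log(1/h)}$. An ordinary
computation has no forcing adapted to its stepsize. It does have
rounding errors, and these move the redundant directions when $r$ is too
large. Can they take the place of the forcing, and how large is the
resulting error?

We answer this for independent Gaussian errors of size
$0<\eta\le h^{5/2}$ in the QR factorizations, a fixed smooth tangent
field, and an initial matrix of rank $1\le k<r$. If $m,n\ge r+2$ and an
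explicit bracket is nonzero, the error has exact order
$h^2\sqrt{\log(1/h)}$ and obeys a central limit theorem. The limit is
the same for $\eta=h^{5/2}$ and for $\eta=e^{-1/h}$, so within this
model higher precision does not help. The dimensions of Zhang's example
turn out to be critical. For his field with the forcing removed, the
error has exact order $h^2\log(1/h)$, which exceeds the lower bound in
\cite{Z}. In the other direction, if $m,n\ge r+2$ and the defect and
initial error are small relative to the noise, the error is
$O(h^2\log(1/h))$ in probability for every distribution of singular
values. In that setting this improves the bound of \cite{KLW} by almost
a full order. We know of no earlier limit law for the error of this
integrator under such perturbations.

The reason is a scale invariance. The leading global error is $h^2$
times an iterated sum $\sum Q\otimes\Delta P$ of the column and row
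projectors. After $j$ steps the redundant singular values have size
$\eta\sqrt j$. The next perturbation therefore turns their directions by
about $j^{-1/2}$, whatever $\eta$ is. The squares of these angles sum to
a logarithm, and the iterated sum behaves like a stochastic area.

Random models of rounding go back at least to Henrici \cite{H}, and the
lifting of small singular values by stochastic rounding is studied in
\cite{MYD}. Our probabilistic tools have classical origins: Wishart
processes \cite{B}, skew products as used for stochastic areas on
Grassmannians \cite{BW}, and martingale approximation by a corrector. In
the critical case we quote the law of the big windings of planar
Brownian motion \cite{MY,PY}; see \cite{Be} for its role in windings of
random walks.

Section~\ref{sec:method} describes the perturbed method and
Section~\ref{sec:results} states the results. Section~\ref{sec:step}
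finds the local error and reduces the redundant factors to a Markov
chain. The theorems are proved in Section~\ref{sec:global}.
Appendix~\ref{app} proves the limit theorem for the chain.

\section{Assumptions and the perturbed Strang step}
\label{sec:method}

Let $1\le r<\min(m,n)$ and let $\mathcal M_r$ be the manifold of real
$m\times n$ matrices of rank $r$. We write $|\cdot|$ for Frobenius and
Euclidean norms and $\|\cdot\|$ for operator norms. Projectors are
always orthogonal. We assume
\begin{equation}\label{eq:field}
 F=M+R,\qquad M(t,Y)\in T_Y\mathcal M_r\quad(Y\in\mathcal M_r),
 \qquad |R|\le\eps.
\end{equation}
Here $M$ is $C^2$ on $[0,T]\times\R^{m\times n}$ and is bounded together
with its derivatives up to order two. The remainder $R$ is continuous
and Lipschitz in the matrix argument. The flow of $M$ is
$\Phi(t;t_0,X)$, and $D$ denotes differentiation in the matrix argument.

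Put $h=T/N$ and $t_i=ih$. The method starts from $Y^0=U_0S_0V_0^\top$,
where $U_0,V_0$ have $r$ orthonormal columns and $S_0$ may be singular.
We assume $A^0=A^0P_0$ for $P_0:=V_0V_0^\top$, and set
$\delta:=|Y^0-A^0|$.

A step from time $t$ with row projector $P$ solves five equations
exactly, each starting from the preceding result \cite{LO,Z}. We group
them into three \emph{stages}:
\begin{equation}\label{eq:substeps}
\begin{array}{c|l|l|c}
\text{stage}&\text{equation}&\text{interval}&\text{QR determines}\\\hline
\mathrm K&\dot X=FP&[t,t+h/2]&Q\\\hline
\mathrm L&\dot X=-QFP&[t,t+h/2]&\\
 &\dot X=QF&[t,t+h]&P^+\\\hline
\mathrm K&\dot X=-QFP^+&[t+h/2,t+h]&\\
 &\dot X=FP^+&[t+h/2,t+h]&Q^+
\end{array}
\end{equation}
A K stage ends with the QR factorization of the $m\times r$ factor
$K=XV$, which gives the new column projector. An L stage ends with that
of $L=X^\top U$, which gives the new row projector. In the
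\emph{perturbed method}, independent $N(0,\eta^2)$ variables are added
to the entries of $K$ or $L$ before each factorization. The factorized
matrices then have full rank almost surely. The iterates are denoted by
$Y^i$, and their law does not depend on the choice of bases. This is a
model of rounding; no claim is made about a particular floating-point
arithmetic.

The quantities $\eta$, $R$, and $Y^0$ may depend on $h$, subject to
\begin{equation}\label{eq:scaling}
 0<\eta\le h^{5/2},\qquad \delta+h\eps\le C_0\,\eta h^{1/2},
\end{equation}
with $C_0$ fixed. The main case is $\delta=\eps=0$, in which $\eta$ can
be arbitrarily small. The upper bound on $\eta$ keeps the direct
accumulation of the noise, of size $\eta h^{-1/2}$, below $h^2$.

Number the stages $j=1,\dots,J:=3N$, so that stage $j$ is an L stage if
$j\equiv2\pmod3$. Let $Y_j$ be its result, with column and row
projectors $Q_j,P_j$, and put $Y_0:=A^0$. Thus $Y^N=Y_J$. Let
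$\widehat Y_j$ be the result of stage $j$ started from $Y_{j-1}$, with
$M$ in place of $F$ and without noise. Then
\begin{equation}\label{eq:stage}
 Y_j=\widehat Y_j+\eta\,\pi_j(G_j+\mu_j),\qquad
 \pi_jX:=\begin{cases}XP_{j-1}&\text{in a K stage},\\
 Q_{j-1}X&\text{in an L stage}.\end{cases}
\end{equation}
The $G_j$ are independent standard Gaussian $m\times n$ matrices. The
matrix $\mu_j$ accounts for $R$ and the initial error. It is determined
by $G_1,\dots,G_{j-1}$, and $|\mu_j|\le Ch^{1/2}$ by
\eqref{eq:scaling} and Gronwall's inequality. The event
\[
 \mathcal G_h:=\Bigl\{\max_{j\le J}|G_j|\le h^{-1/4}\Bigr\}
\]
has probability tending to one. We write $O_\Pb$ and $o_\Pb$ for bounds
in probability and $\Rightarrow$ for convergence in law.

\section{The limit laws}
\label{sec:results}

For $x\in\R^{m\times m}$ and $y\in\R^{n\times n}$, define
\begin{equation}\label{eq:bracket}
 \cE_{t,X}(x\otimes y):=DM[xM]\,y-x\,DM[My],
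\end{equation}
where $M$ and $DM$ are evaluated at $(t,X)$. This is the Lie bracket of
the fields $xM$ and $My$. It extends linearly to tensors.

Suppose that $A^0$ has rank $k$ with $1\le k<r$, and put
\[
 a:=m-k,\qquad b:=n-k,\qquad s:=r-k.
\]
Let $\sU_0\in\R^{m\times a}$ and $\sV_0\in\R^{n\times b}$ be orthonormal
bases of $\ker(A^0)^\top$ and $\ker A^0$. Let $\cW_a$ be the space of
traceless symmetric $a\times a$ matrices. On the Euclidean space
$\cW:=\cW_a\otimes\cW_b$ define the linear map
\begin{equation}\label{eq:Lambda}
 \Lambda(x\otimes y):=\tfrac18D\Phi(T;0,A^0)
 \bigl[\cE_{0,A^0}(\sU_0x\sU_0^\top\otimes\sV_0y\sV_0^\top)\bigr].
\end{equation}
Since $D\Phi$ is invertible, whether $\Lambda$ vanishes is decided by
$M$ and $DM$ at the initial point.

\begin{theorem}[Main result]\label{thm:main}
Fix $M$, $T$, $V_0$, and $A^0$ of rank $1\le k<r$, under the assumptions
of Section~\ref{sec:method}. Let $N\to\infty$, with $\eta$, $R$, and
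$Y^0$ satisfying \eqref{eq:scaling}.
\begin{enumerate}
\item[\rm(G)] If $m,n\ge r+2$, then
\[
 \frac{Y^N-A(T)}{h^2\sqrt{\log(1/h)}}\Rightarrow\Lambda\cX,
\]
where $\cX$ is a centered Gaussian vector in $\cW$ with covariance
$\kappa^2I$. The number $\kappa>0$ depends only on $(a,b,s)$. For $s=1$,
\begin{equation}\label{eq:kappa}
 \kappa^2=\frac{16}{(a+2)(b+2)(2a+b)(2a+b-6)}.
\end{equation}
\item[\rm(C)] If $m=n=r+1$ and $k=r-1$, then
\[
 \frac{Y^N-A(T)}{h^2\log(1/h)}\Rightarrow\Lambda\cX,\qquad
 \E e^{\mathrm i\ip\theta\cX}=\frac1{\cosh\bigl(|\theta|/(6\sqrt2)\bigr)}
 \quad(\theta\in\cW).
\]
\end{enumerate}
In both cases, if $\Lambda\ne0$, the limit is almost surely nonzero and
$h^{-2}|Y^N-A(T)|\to\infty$ in probability.
\end{theorem}

The remaining cases with $\min(m,n)=r+1$ are not treated here. For an
example, let $E_{\alpha\beta}$ denote the matrix units and take the
autonomous field of \cite{Z},
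\begin{equation}\label{eq:example}
 M(X)=\frac{1+\tanh X_{31}}{\sqrt{1+|X|^2}}(\Omega X-X\Omega),\qquad
 \Omega=E_{31}-E_{13},\qquad A^0=E_{11}.
\end{equation}
It satisfies our assumptions in every size $m=n\ge3$.

\begin{corollary}\label{cor:example}
For \eqref{eq:example} with $m=n=3$ and $r=2$,
\[
 \frac{Y^N-A(T)}{h^2\log(1/h)}\Rightarrow
 \frac{D\Phi(T;0,E_{11})[\cX_1E_{12}+\cX_2E_{13}]}{192\sqrt2},
\]
where $(\cX_1,\cX_2)$ has characteristic function $1/\cosh|\theta|$.
For $m=n\ge4$ and $2\le r\le m-2$, case {\rm(G)} holds with
$\Lambda\ne0$.
\end{corollary}

\begin{proof}
At $E_{11}$ we have $M=(E_{31}+E_{13})/\sqrt2$ and
\[
 DM[Z]=(Z_{31}-\tfrac12Z_{11})M+(\Omega Z-Z\Omega)/\sqrt2.
\]
Let $x,y$ be symmetric with zero first row. Since $xMy=0$ and
$M\Omega+\Omega M=0$, the last term does not contribute to
\eqref{eq:bracket}. Hence $\cE(x\otimes y)=\frac12x_{33}E_{13}y$, which
is nonzero on $\cW$. For $m=n=3$, the functionals $x_{33}$, $y_{32}$,
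$y_{33}$ on $\cW_2$ have norm $1/\sqrt2$, and the last two are
orthogonal. The adjoint of $\cE$ therefore maps
$\theta_1E_{12}+\theta_2E_{13}$ to a vector of norm $|\theta|/4$.
Finally, $8\cdot4\cdot6\sqrt2=192\sqrt2$.
\end{proof}

The constant is small, so this loss would be hard to detect in a
convergence plot. The next result allows $A^0$ to have any rank up to
$r$ and any singular values, which may depend on $h$.

\begin{theorem}[Uniform bound]\label{thm:uniform}
Let $m,n\ge r+2$ and let the assumptions of Section~\ref{sec:method}
hold, including \eqref{eq:scaling}. For every $\alpha>0$ there are $C$
and $h_0>0$ such that
\[
 \Pb\bigl(|Y^N-A(T)|>Ch^2\log(1/h)\bigr)\le\alpha\qquad(h\le h_0).
\]
They depend only on $\alpha,m,n,r,T,C_0$ and the bounds on $M$ and its
derivatives.
\end{theorem}

For $\eta=h^{5/2}$, both theorems admit every forcing of size $O(h^2)$,
which is the size used in \cite{Z}.

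\section{The error in one step and the redundant factors}
\label{sec:step}

The constants in the first two lemmas do not depend on singular values.
We always take $h$ sufficiently small. By tangency and continuity,
projectors $Q,P$ of rank $r$ satisfy
\begin{equation}\label{eq:tangent}
 (I-Q)M(t,X)(I-P)=0\qquad\text{whenever }X=QXP.
\end{equation}

\begin{lemma}[The subflows act by multiplication]\label{lem:mult}
We have $\widehat Y_j=g_jY_{j-1}g_j'$ with $g_j=I+O(h)$ and
$g_j'=I+O(h)$. The flow $\Phi$ preserves every rank up to $r$.
\end{lemma}

\begin{proof}
Let $X=\sum\sigma_\alpha u_\alpha v_\alpha^\top$ be a singular value
decomposition with $\rank X\le r$. Complete both orthonormal bases and
put $\sigma_\alpha=0$ beyond the rank. Deleting the terms with index
$\alpha$ or $\beta$ gives a matrix $X^\circ$ with
$u_\alpha^\top X^\circ=0$ and $X^\circ v_\beta=0$. As $r<\min(m,n)$,
there are projectors of rank $r$ with $X^\circ=QX^\circ P$,
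$Qu_\alpha=0$, and $Pv_\beta=0$. So
$u_\alpha^\top M(t,X^\circ)v_\beta=0$ by \eqref{eq:tangent}, and
\[
 |u_\alpha^\top M(t,X)v_\beta|\le C(\sigma_\alpha+\sigma_\beta).
\]
Dividing the nonzero entries by $\sigma_\alpha+\sigma_\beta$ gives
$M(t,X)=BX+XB'$ with $|B|+|B'|\le C$. We take the pair of least norm,
which is a Borel function of $(t,X)$.

Each subflow keeps the rank at most $r$. Along it, the equation has one
of the forms
\[
 \dot X=BX+XB'P,\qquad \dot X=-QBX-XB'P,\qquad \dot X=QBX+XB'.
\]
These are linear equations with bounded measurable coefficients, which
proves the first claim. The identity $M=BX+XB'$ also shows that $M$ is
tangent to $\mathcal M_k$ for $k\le r$. While a solution lies in
$\mathcal M_k$, it equals $g(t)X(0)g'(t)$ with $g,g'$ and their inverses
bounded. It therefore cannot leave $\mathcal M_k$.
\end{proof}

A related estimate for the row spaces of the full flow is
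\cite[Lemma~3.2]{ZH}. We write $\bar A(t):=\Phi(t;0,A^0)$, so that
$A-\bar A=O(\eps)=O(h^2)$.

\begin{lemma}[Local error]\label{lem:local}
Put $\Delta_i:=(I-Q_{3i+1})\otimes(P_{3i+2}-P_{3i+1})$. On
$\mathcal G_h$,
\begin{equation}\label{eq:local}
 Y_{3i+3}=\Phi(t_{i+1};t_i,Y_{3i})
 +\frac{h^2}8\cE_{t_i,Y_{3i}}(\Delta_i)
 +\eta\sum_{j=3i+1}^{3i+3}\pi_jG_j+O(h^3).
\end{equation}
In particular, $Y_j=\bar A(jh/3)+O(h)$ on $\mathcal G_h$.
\end{lemma}

\begin{proof}
Freeze $Q=Q_{3i+1}$, $P=P_{3i+1}$, and $P^+=P_{3i+2}$, and write
$Q^\perp=I-Q$ and $P^\perp=I-P$. The fields
\[
 f_1=MP,\qquad f_2=Q^\perp MP^\perp,\qquad f_3=-QMP,\qquad f_4=QM
\]
sum to $M$ on all of $\R^{m\times n}$. By Taylor expansion, the
composition of their flows over a half step, in this order, exceeds the
flow of $M$ by $\frac{h^2}8E_P+O(h^3)$, where
\[
 E_P:=\sum_{\alpha<\beta}
 \bigl(Df_\beta[f_\alpha]-Df_\alpha[f_\beta]\bigr).
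\]
The reverse order gives the opposite sign.

By \eqref{eq:tangent}, the flow of $f_2$ fixes $Y_{3i+1}$. With $P^+$ in
place of $P$, it fixes the result of the fourth substep. The Strang step
for $M$ is thus the composition above followed by the reversed
composition for $P^+$, with the three perturbations in \eqref{eq:stage}
inserted. On $\mathcal G_h$ these have size $O(h^{9/4})$. Each flow has
derivative $I+O(h)$, so moving them to the end costs $O(h^3)$. Also
$\eta\mu_j=O(h^3)$.

It remains to compute $E_P-E_{P^+}$. At a point $X=QXP$, put $M_0=QMP$,
$M_1=Q^\perp M$, and $M_2=MP^\perp$. Then
$(f_1,\dots,f_4)=(M_0+M_1,\,0,\,-M_0,\,M_0+M_2)$, and
\begin{align*}
 E_P={}&-DM[M_2]P+Q^\perp DM[M_0+M_1-M_2]P^\perp\\
 &-Q\,DM[M_1-M_2]P+Q\,DM[M_1].
\end{align*}
Differentiating \eqref{eq:tangent} gives $Q^\perp DM[M_0]P^\perp=0$.
Therefore
\[
 E_P=DM[M_1]P^\perp-Q^\perp DM[M_2]=\cE(Q^\perp\otimes P^\perp).
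\]
We use this at $Y_{3i+1}$ for $P$ and at $Y_{3i+2}$ for $P^+$. Both
points are within $O(h)$ of $Y_{3i}$, and both sides are Lipschitz in
$(t,X)$. Subtraction gives \eqref{eq:local}. The defect in
\eqref{eq:local} is $O(h^2)$, so the last claim follows from Gronwall's
inequality.
\end{proof}

Formula \eqref{eq:local} extends to general tangent fields the
coefficients computed in \cite[Section~4]{Z}. If $\eta=\delta=\eps=0$
and $\rank A^0=r$, Lemma~\ref{lem:mult} gives $\Delta_i=O(h)$. The
global error is then $O(h^2)$, however small the singular values are.
The logarithms in Theorem~\ref{thm:main} are thus caused by the noise.

We now define the \emph{model chain}. Start from $Z_0=0\in\R^{a\times b}$
and the rank-$s$ projector $p_0:=\sV_0^\top P_0\sV_0$. Given inputs
$\Gamma_j\in\R^{a\times b}$, put
\begin{equation}\label{eq:chain}
 Z_j=Z_{j-1}+\begin{cases}\Gamma_jp_{j-1}&\text{in a K stage},\\
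 q_{j-1}\Gamma_j&\text{in an L stage},\end{cases}
\end{equation}
where $q_j,p_j$ are the column and row projectors of $Z_j$ for $j\ge1$.
Its \emph{area} is
\begin{equation}\label{eq:area}
 \cA_j:=\sum_{l=2}^j\Bigl(q_{l-1}-\frac saI\Bigr)\otimes(p_l-p_{l-1}).
\end{equation}
For the inputs used below, every $Z_j$ with $j\ge1$ has rank $s$ almost
surely, so $\cA_j\in\cW$. The chain involves neither $M$, $h$, nor
$\eta$.

\begin{lemma}[Reduction to the model chain]\label{lem:reduction}
In the setting of Theorem~\ref{thm:main} there are
$\sU_j\in\R^{m\times a}$ and $\sV_j\in\R^{n\times b}$ with orthonormal
columns, and a model chain with inputs $\Gamma_j=\widetilde G_j+\nu_j$,
such that for $j\ge1$
\begin{equation}\label{eq:frames}
 I-Q_j=\sU_j(I-q_j)\sU_j^\top,\qquad I-P_j=\sV_j(I-p_j)\sV_j^\top.
\end{equation}
For a suitable filtration, $\nu_j$ is predictable and $\widetilde G_j$
is adapted, standard Gaussian, and independent of the past. Moreover,
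\[
 |\sU_j-\sU_{j-1}|+|\sV_j-\sV_{j-1}|\le Ch\ \text{ on }\mathcal G_h,
 \qquad \max_{j\le J}|\nu_j|=O_\Pb(h^{1/2}).
\]
\end{lemma}

\begin{proof}
We construct the bases recursively so that
$Z_j=\eta^{-1}\sU_j^\top Y_j\sV_j$ and
\begin{equation}\label{eq:rankk}
 \rank\bigl(Y_j-\eta\sU_jZ_j\sV_j^\top\bigr)\le k.
\end{equation}
Both hold for $j=0$. We treat a K stage; an L stage is its transpose.

Keep $\sV:=\sV_j:=\sV_{j-1}$ and put $\Pi:=I-\sV\sV^\top$, so that
$P_{j-1}=\Pi+\sV p_{j-1}\sV^\top$. Almost surely $Y_j\Pi$ has rank $k$.
Let $\sU_j$ be a measurably chosen orthonormal basis of the orthogonal
complement of its range, closest to $\sU_{j-1}$. Then
\begin{equation}\label{eq:triangular}
 \sU_j^\top Y_j=\eta Z_j\sV^\top.
\end{equation}
The matrix in \eqref{eq:rankk} is $(I-\sU_j\sU_j^\top)Y_j$, which has
rank at most $k$. Also $\ker Y_j^\top=\sU_j\ker Z_j^\top$, which gives
\eqref{eq:frames}. By \eqref{eq:stage}, the recursion \eqref{eq:chain}
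holds with
\[
 \widetilde G_j:=\sU_j^\top G_j\sV,\qquad
 \nu_j:=\eta^{-1}\sU_j^\top\widehat Y_j\sV-Z_{j-1}+\sU_j^\top\mu_j\sV.
\]
Both $\sU_j$ and $\nu_j$ are determined by $G_1,\dots,G_{j-1}$ and
$G_j\Pi$. Given these, $G_j\sV$ is standard Gaussian, and so is
$\widetilde G_j$. This defines the filtration.

For the estimates we work on $\mathcal G_h$. There
$|Y_j-Y_{j-1}|\le Ch$, and $\sigma_k(Y_j)\ge c>0$ by
Lemmas~\ref{lem:mult} and~\ref{lem:local}. Assume inductively that
$\eta|Z_l|\le h$ for $l<j$. Each basis was last defined at most three
stages earlier. By \eqref{eq:triangular} and its transpose,
\[
 |\sU_{j-1}^\top Y_j|+|Y_j\sV|\le Ch.
\]
Hence $\sigma_k(Y_j\Pi)\ge c/2$ and $\sU_{j-1}^\top Y_j\Pi=O(h)$, which
imply $\sU_j=\sU_{j-1}+O(h)$.

Let $X:=g_j(Y_{j-1}-\eta\sU_{j-1}Z_{j-1}\sV^\top)g_j'$. It has rank at
most $k$, and
\[
 |X-Y_j|\le C\eta\bigl(|Z_{j-1}|+h^{-1/4}\bigr)\le Ch.
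\]
Thus $X\Pi$ has the same range as $X$ and a bounded pseudoinverse
$(X\Pi)^\dagger$, while $X\sV=O(h)$. Using $\sU_j^\top Y_j\Pi=0$, we
obtain
\[
 \sU_j^\top X\sV=\sU_j^\top(X-Y_j)\Pi\,(X\Pi)^\dagger X\sV
 =O\bigl(\eta h(|Z_{j-1}|+h^{-1/4})\bigr).
\]
The rest of $\widehat Y_j$ contributes
\[
 \eta^{-1}\sU_j^\top(\widehat Y_j-X)\sV
 =(\sU_j^\top g_j\sU_{j-1})Z_{j-1}(\sV^\top g_j'\sV)
 =Z_{j-1}+O(h|Z_{j-1}|).
\]
Consequently,
\begin{equation}\label{eq:nu}
 |\nu_j|\le C\bigl(h|Z_{j-1}|+h^{1/2}\bigr).
\end{equation}
It follows that $|Z_j|\le(1+Ch)|Z_{j-1}|+Ch^{-1/4}$. So
$\eta|Z_j|\le Ch^{5/4}\le h$, which closes the induction.

Finally, the terms containing $\widetilde G_j$ in \eqref{eq:chain} sum
to a martingale. Its maximum is $O_\Pb(h^{-1/2})$ by Doob's inequality.
Gronwall's inequality and \eqref{eq:nu} give
$\max_j|Z_j|=O_\Pb(h^{-1/2})$, and then the bound on $\nu_j$.
\end{proof}

Put $\ell(t):=\sqrt{\log t}$ in case (G) and $\ell(t):=\log t$ in case
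(C). The following is proved in Appendix~\ref{app}.

\begin{proposition}[Area of the model chain]\label{prop:area}
Let the inputs $\Gamma_j$ be independent standard Gaussian matrices. In
cases {\rm(G)} and {\rm(C)}, $\cA_J/\ell(J)\Rightarrow\cX$ as
$J\to\infty$, with $\cX$ as in Theorem~\ref{thm:main}. The law of $\cX$
has a density. For $J\ge3$ and $1\le j\le J$,
\begin{equation}\label{eq:increments}
 \E|\cA_J-\cA_j|^2\le C\,\frac{\ell(J)^2}{\log J}
 \Bigl(1+\log\frac Jj\Bigr).
\end{equation}
\end{proposition}

\section{From the local errors to the global error}
\label{sec:global}

\begin{lemma}[Accumulation]\label{lem:global}
Let $\mathcal J_i:=D\Phi(T;t_i,\bar A(t_i))$. Uniformly in the singular
values,
\begin{equation}\label{eq:global}
 Y^N-A(T)=\frac{h^2}8\sum_{i=0}^{N-1}
 \mathcal J_{i+1}\cE_{t_i,\bar A(t_i)}(\Delta_i)+O_\Pb(h^2).
\end{equation}
\end{lemma}

\begin{proof}
On $\mathcal G_h$ the error $e_i:=Y_{3i}-\bar A(t_i)$ is $O(h)$.
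Linearizing the one-step flow in \eqref{eq:local} at $\bar A(t_i)$ costs
$O(h|e_i|^2)=O(h^3)$. Replacing $Y_{3i}$ by $\bar A(t_i)$ in $\cE$ also
costs $O(h^3)$. Solving the resulting linear recursion gives the sum in
\eqref{eq:global}, a remainder $O(h^2)$, and
$\eta\sum_j\mathcal J_{\lceil j/3\rceil}\pi_jG_j$. The $\mathcal J_i$
are deterministic and bounded, so the last term is a martingale sum with
second moment at most $C\eta^2/h\le Ch^4$.
\end{proof}

The shifts $\nu_j$ are removed by a standard change of measure.

\begin{lemma}\label{lem:shift}
Let $\widetilde G_j$ be adapted, standard Gaussian, and independent of
the past, and let $\nu_j$ be predictable, for $j\le j_0$. Let $\Pb_1$
and $\Pb_0$ be the laws of $(\widetilde G_j+\nu_j)_j$ and
$(\widetilde G_j)_j$. For $\lambda>0$ put
$\beta_\lambda:=\Pb(\sum_{j\le j_0}|\nu_j|^2>\lambda)$. Every Borel set
$B$ satisfies
\[
 \Pb_1(B)\le\beta_\lambda+e^{\lambda/2}\Pb_0(B)^{1/2},\qquad
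 |\Pb_1(B)-\Pb_0(B)|\le\beta_\lambda+(e^\lambda-1)^{1/2}.
\]
\end{lemma}

\begin{proof}
Replace $\nu_j$ by zero from the first index at which the partial sum of
squares exceeds $\lambda$. This changes the sequence with probability
$\beta_\lambda$. Under the density
$\mathcal D=\exp(-\sum\ip{\nu_j}{\widetilde G_j}-\frac12\sum|\nu_j|^2)$,
the shifted sequence has law $\Pb_0$. Successive conditioning gives
$\E\mathcal D^2\le e^\lambda$ and $\E\mathcal D^{-1}\le e^\lambda$. Both
claims follow from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the chain of Lemma~\ref{lem:reduction}, and put
\[
 \Lambda_i(x\otimes y):=\tfrac18\mathcal J_{i+1}\cE_{t_i,\bar A(t_i)}
 \bigl(\sU_{3i+1}x\sU_{3i+1}^\top\otimes\sV_{3i+1}y\sV_{3i+1}^\top\bigr).
\]
On $\mathcal G_h$ we have $\Lambda_i-\Lambda_{i-1}=O(h)$, and
$\Lambda_0=\Lambda+O(h)$ on $\cW$. By \eqref{eq:frames} and
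\eqref{eq:global},
\[
 h^{-2}(Y^N-A(T))=\sum_{i=0}^{N-1}
 \Lambda_i\bigl((I-q_{3i+1})\otimes(p_{3i+2}-p_{3i+1})\bigr)+O_\Pb(1).
\]
Since $p_j$ changes only in L stages, the first $i$ tensors in this sum
add up to $-\cA_{3i}+(1-s/a)I\otimes(p_{3i}-p_0)$. Summation by parts
gives
\begin{equation}\label{eq:parts}
 h^{-2}(Y^N-A(T))=-\Lambda_0\cA_J
 +O\Bigl(h\sum_{j=1}^J|\cA_J-\cA_j|\Bigr)+O_\Pb(1).
\end{equation}

Let $J':=\lfloor J/\log J\rfloor$. For independent Gaussian inputs,
\eqref{eq:increments} implies
\begin{equation}\label{eq:negligible}
 h\sum_{j=1}^J|\cA_J-\cA_j|+|\cA_J-\cA_{J'}|=o_\Pb(\ell(J)).
\end{equation}
Since $\sum_{j\le J}|\nu_j|^2=O_\Pb(1)$, the first inequality of
Lemma~\ref{lem:shift} carries \eqref{eq:negligible} over to the actual
inputs. Since $\sum_{j\le J'}|\nu_j|^2=o_\Pb(1)$, the second shows that
the two laws of $\cA_{J'}$ differ by $o(1)$ in total variation. Also
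$\ell(J')\sim\ell(J)\sim\ell(1/h)$. Hence
$\cA_J/\ell(1/h)\Rightarrow\cX$ for the actual inputs. The law of $\cX$
is symmetric, so \eqref{eq:parts} gives the stated limits. The last
assertion holds because $\cX$ has a density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The sequence $(Y_j)$ is a function of $(G_j+\mu_j)$, and
$\sum|\mu_j|^2\le C$. By Lemma~\ref{lem:shift} we may assume $\mu_j=0$.
All bounds below are uniform in $A^0$ and $\eta$.

For $j\ge2$, the matrix $\widehat Y_j$ has rank $r$ by
Lemma~\ref{lem:mult}. Join $\widehat Y_j/\eta$ to $Y_j/\eta$ by a
projected Brownian motion on $[j-1,j]$. On each such interval,
Section~\ref{app:skew} applies with $(a,b,s)=(m,n,r)$. Let $H$ be the
sum of the increments of the clock in \eqref{eq:logdet}. The passage
from $Y_{j-1}$ to $\widehat Y_j$ changes the projectors and the
logarithms of the nonzero singular values by $O(h)$. So
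\eqref{eq:logdet} gives, for a Brownian motion $\beta$,
\[
 \frac H4\le\sum_{\alpha=1}^r
 \log\frac{\sigma_\alpha(Y_J)}{\sigma_\alpha(Y_1)}
 +C+\sup_{x\ge0}\Bigl(-\beta(x)-\frac x4\Bigr).
\]
On $\mathcal G_h$ we have
$\sigma_\alpha(Y_J)\le C(\sigma_\alpha(Y_1)+\eta h^{-5/4})$. Each column
of $Y_1V_0/\eta$ lies within distance $x$ of the span of the others with
probability at most $x$. Therefore $\eta/\sigma_r(Y_1)=O_\Pb(1)$, and
$H=O_\Pb(\log(1/h))$.

By \eqref{eq:rho}, the row projector on these intervals is a
semimartingale whose drift and quadratic variation are bounded by
$C\,dH$. The coefficient of its increment in \eqref{eq:global} is
bounded and is known at the start of the interval. The sum in
\eqref{eq:global} is thus $O_\Pb(\log(1/h))$.
\end{proof}

\appendix
\section{The area of the model chain}
\label{app}

We separate the core of $Z_j$ from its directions. Conditionally on the
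core, the area is a martingale up to a corrector. It then remains to
find the asymptotics of the quadratic variation. In this appendix, time
counts stages.

\subsection{A skew product}
\label{app:skew}

Let $\chi(t)=1$ on the intervals $(j-1,j]$ that belong to L stages, and
$\chi(t)=0$ otherwise. Put
\[
 \omega(t):=(a-s)(1-\chi(t))+(b-s)\chi(t),\qquad
 \sk(X):=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix}.
\]
Write $Z_1=O_1\diag(S_1,0){O_1'}^\top$ with $O_1\in SO(a)$,
$O_1'\in SO(b)$, and $S_1$ an invertible $s\times s$ matrix. Take
independent Brownian matrices $B,B_K,B_L$ with $s$ columns and with $s$,
$a-s$, and $b-s$ rows. For $t\ge1$ solve
\begin{gather}
 dS=dB+\tfrac12\omega(t)S^{-\top}dt,\label{eq:core}\\
 dO=O\circ d\Xi,\qquad d\Xi=(1-\chi)\sk(dB_K\,S^{-1}),\notag\\
 dO'=O'\circ d\Xi',\qquad d\Xi'=\chi\sk(dB_L\,S^{-\top}),\notag
\end{gather}
where $\circ$ denotes the Stratonovich differential. It\^o's formula
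gives, for a scalar Brownian motion $\beta$,
\begin{gather}
 \log\frac{|\det S_t|}{|\det S_1|}
 =\beta(H_t)+\frac12\int_1^t(\omega-1)\,dH,\qquad
 H_t:=\int_1^t|S_u^{-1}|^2du,\label{eq:logdet}\\
 d|S|^2=2\ip S{dB}+s(s+\omega)\,dt.\label{eq:norm}
\end{gather}
Since $\omega\ge1$, the right-hand side of the first identity cannot
tend to $-\infty$. Together with \eqref{eq:norm}, this shows that $S_t$
exists and is invertible for all $t$.

Set $Z_t:=O_t\diag(S_t,0){O_t'}^\top$. Where $\chi=0$, the matrix
$d\Xi\,d\Xi$ is block diagonal with upper block $-(a-s)(SS^\top)^{-1}dt$.
The It\^o correction of $O$ thus cancels the drift in \eqref{eq:core},
and
\[
 dZ=O\begin{pmatrix}dB&0\\dB_K&0\end{pmatrix}{O'}^\top.
\]
The transposed calculation applies where $\chi=1$. By L\'evy's
characterization, $Z_t$ at integer times is the model chain with
Gaussian inputs. Its projectors are $q_t=O_t\diag(I_s,0)O_t^\top$ and
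$p_t=O_t'\diag(I_s,0){O_t'}^\top$.

Let $\mathcal S$ be generated by $O_1$, $O_1'$, and the whole path of
$S$. It is independent of $B_K,B_L$. Let $\mathcal F_t$ be generated by
$\mathcal S$ and these two motions up to time $t$. For a
finite-dimensional orthogonal representation $\rho$ of
$SO(a)\times SO(b)$ with differential $\rho_*$, the process
$\rho_t:=\rho(O_t,O_t')$ satisfies
\begin{equation}\label{eq:rho}
 d\rho_t=\rho_t\bigl(\rho_*(d\Xi)+\rho_*(d\Xi')-(\cL_t+\cL_t')\,dt\bigr).
\end{equation}
Here $\cL_t$ is the symmetric operator given by
\[
 \ip w{\cL_tw}=\frac{1-\chi}2\sum_{\alpha,\beta}
 \bigl|\rho_*\bigl(\sk(E_{\alpha\beta}S^{-1})\bigr)w\bigr|^2,
\]
and $\cL_t'$ is defined with $\chi$, $S^{-\top}$, and the second group.
Both have norm at most $C|S^{-1}|^2$.

The matrices $\sk(X)$ generate the Lie algebra of $SO(a)$. If $SO(a)$
fixes no nonzero vector, the map $X\mapsto\rho_*(\sk X)w$ therefore has
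norm at least $c|w|$, and so $\cL_t\ge c(1-\chi)|S|^{-2}$. Likewise
$\cL_t'\ge c\chi|S|^{-2}$ if $SO(b)$ fixes no nonzero vector. For
$t\le u$ we have $\E[\rho_u\mid\mathcal F_t]=\rho_t\Psi(t,u)$, where
$\partial_u\Psi=-\Psi(\cL_u+\cL_u')$ and $\Psi(t,t)=I$. If at least one
of the two groups fixes no nonzero vector, then
\begin{equation}\label{eq:decay}
 \|\Psi(t,u)\|\le\vartheta(t,u):=\exp\Bigl(-c\min\Bigl\{
 \int_t^u\frac{1-\chi}{|S|^2},\int_t^u\frac\chi{|S|^2}\Bigr\}\Bigr).
\end{equation}
Only finitely many representations occur below, and we use one $c>0$
for all of them.

\subsection{The corrector and the limit theorem}

Let $\rho$ be the action on $\cW$ by conjugation. Put
$q_*:=\diag(I_s,0)-\frac saI$, $p_*:=\diag(I_s,0)-\frac sbI$, and
$w:=q_*\otimes p_*\ne0$. Since $q_t$ is constant while $p_t$ moves, the
area \eqref{eq:area} extends to real times as
\[
 \cA_t=\int_1^t\rho_u\bigl(\rho_*(d\Xi')-\cL_u'\,du\bigr)w.
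\]
Define the $\mathcal S$-measurable corrector
\begin{equation}\label{eq:corrector}
 \psi_t:=-\int_t^\infty\Psi(t,u)\cL_u'w\,du,\qquad
 \dot\psi=\cL\psi+\cL'(\psi+w).
\end{equation}
By \eqref{eq:rho}, $\cN_t:=\cA_t+\rho_t\psi_t-\rho_1\psi_1$ is an
$(\mathcal F_t)$-local martingale:
\begin{equation}\label{eq:martingale}
 d\cN=\rho_t\bigl(\rho_*(d\Xi)\psi+\rho_*(d\Xi')(\psi+w)\bigr).
\end{equation}
The trace of its quadratic variation $\langle\cN\rangle_t$ is the
$\mathcal S$-measurable variable
\begin{equation}\label{eq:V}
 \cV_t:=\int_1^tv_u\,du,\qquad
 v:=2\ip\psi{\cL\psi}+2\ip{\psi+w}{\cL'(\psi+w)}.
\end{equation}

\begin{lemma}\label{lem:V}
In cases {\rm(G)} and {\rm(C)} the following hold.
\begin{enumerate}
\item[\rm(i)] The integral in \eqref{eq:corrector} converges, and
$\sup_t\E|\psi_t|^2<\infty$.
\item[\rm(ii)] $\E(\cV_J-\cV_j)$ is bounded by the right-hand side of
\eqref{eq:increments}.
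\item[\rm(iii)] $\iint_{1<t<u<J}\vartheta(t,u)\,d\cV_t\,d\cV_u
=O_\Pb(\ell(J)^2)$.
\item[\rm(iv)] $\zeta_J:=\cV_J/(\ell(J)^2\dim\cW)\Rightarrow\zeta$. In
case {\rm(G)}, $\zeta=\kappa^2$ is a positive constant, given by
\eqref{eq:kappa} if $s=1$. In case {\rm(C)},
$\E e^{-\zeta x^2/2}=1/\cosh(x/(6\sqrt2))$.
\end{enumerate}
\end{lemma}

The lemma is proved in the next three subsections.

\begin{proof}[Proof of Proposition~\ref{prop:area}]
Parts (i) and (ii) give \eqref{eq:increments}. By (i), it suffices to
find the limit of $\cN_J/\ell(J)$.

Write $d\langle\cN\rangle_t=\rho_t\mathcal C_t\rho_t^\top dt$, where
$\mathcal C_t\ge0$ is $\mathcal S$-measurable with trace $v_t$. Let
$\mathcal C_t^\circ$ be its traceless part. We claim that
\[
 \mathcal C_t^\circ\in(\mathcal T_a\otimes I)\oplus(I\otimes\mathcal T_b)
 \oplus(\mathcal T_a\otimes\mathcal T_b),
\]
where $\mathcal T_a\subset\End\cW_a$ and $\mathcal T_b\subset\End\cW_b$
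are invariant subspaces without nonzero fixed vectors. In case (G) we
have $a,b\ge3$. Then $\cW_a$ and $\cW_b$, the spherical harmonics of
degree two, are absolutely irreducible. By Schur's lemma we can take all
traceless endomorphisms. In case (C), $\psi_t$ is a multiple of $w$; see
Section~\ref{app:critical}. Then $\mathcal C_t$ is a tensor product of
symmetric operators, and we take the traceless symmetric endomorphisms.
As $SO(2)$ acts on the plane $\cW_2$ by all rotations, none of these
except zero is fixed.

Apply \eqref{eq:decay} to the three summands. With (iii) this gives
\[
 \E\Bigl[\Bigl|\int_1^J\rho_t\mathcal C_t^\circ\rho_t^\top dt\Bigr|^2
 \Bigm|\mathcal S\Bigr]
 \le C\iint_{1<t<u<J}\vartheta\,d\cV_t\,d\cV_u=O_\Pb(\ell(J)^2).
\]
Hence $\langle\cN\rangle_J/\ell(J)^2-\zeta_JI\to0$ in probability. Given
$\mathcal S$, the quadratic variation is bounded, so
\[
 \E\Bigl[\exp\Bigl(\frac{\mathrm i\ip\theta{\cN_J}}{\ell(J)}
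 +\frac{\ip\theta{\langle\cN\rangle_J\theta}}{2\ell(J)^2}\Bigr)
 \Bigm|\mathcal S\Bigr]=1.
\]
Multiply by $e^{-\zeta_J|\theta|^2/2}1_{\{\zeta_J\le\lambda\}}$ and take
expectations. Letting $J\to\infty$ and then $\lambda\to\infty$ yields
\[
 \E e^{\mathrm i\ip\theta{\cN_J}/\ell(J)}\to\E e^{-\zeta|\theta|^2/2}.
\]
The limit is $\sqrt\zeta$ times an independent standard Gaussian vector.
By (iv) this is $\cX$, and it has a density because $\zeta>0$ almost
surely.
\end{proof}

\subsection{Moment bounds in the Gaussian case}
\label{app:moments}

In case (G) we have $\omega\ge2$. Put $I_i:=[3^i,3^{i+1}]$ and
\[
 z_i:=3^{-i}\sup_{I_i}|S|^2,\qquad \tau_i:=\int_{I_i}dH,\qquad
 \xi_i:=\int_{I_i}d\cV.
\]
We show that all moments of these variables are bounded uniformly in
$i\ge0$. For $z_i$ this follows from \eqref{eq:norm} and the
Burkholder--Davis--Gundy inequality.

Let $y:=|\det S|^{-1/2}$. Since $|\det S_1|$ is a product of independent
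chi variables, $\E y_1<\infty$. By \eqref{eq:logdet}, the drift of $y$
is at most $-\frac18y|S^{-1}|^2\le-\frac18y^{1+4/s}$. Localization,
Fatou's lemma, and Jensen's inequality show that $f(t):=\E y_t$
satisfies $f(u)\le f(t)-\frac18\int_t^uf^{1+4/s}$. Hence
\begin{equation}\label{eq:negative}
 \E|\det S_t|^{-1/2}\le Ct^{-s/4}.
\end{equation}
Using \eqref{eq:logdet} on $I_i$, with a Brownian motion $\beta_i$, we
get
\[
 \frac{\tau_i}4\le\log\frac{|\det S_{3^{i+1}}|}{3^{is/2}}
 +\log\frac{3^{is/2}}{|\det S_{3^i}|}
 +\sup_{x\ge0}\Bigl(-\beta_i(x)-\frac x4\Bigr).
\]
Each term has an exponential upper tail, uniformly in $i$. For the first
two this follows from the bound on $z_i$ and from \eqref{eq:negative};
the third is exponentially distributed. This bounds the moments of
$\tau_i$.

Each value of $\chi$ is taken on at least a third of $I_i$. Let
$t\in I_i$ and $u\in I_{i+l}$ with $l\ge2$, and let $\bar z$ be the mean
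of $z_{i+1},\dots,z_{i+l-1}$. Then
\[
 \vartheta(t,u)\le\exp\Bigl(-c\sum_{i<i'<i+l}z_{i'}^{-1}\Bigr)
 \le e^{-c(l-1)/\bar z}\le C\bar z^2l^{-2}.
\]
So, for all $l\ge0$, the supremum $\vartheta_{i,l}$ of $\vartheta(t,u)$
over $t\in I_i$, $u\in I_{i+l}$, $t\le u$, is $O((1+l)^{-2})$ in every
$L^p$. Now
\begin{equation}\label{eq:tail}
 \sup_{I_i}|\psi|\le C\sum_{l\ge0}\vartheta_{i,l}\tau_{i+l},\qquad
 \xi_i\le C\bigl(1+\sup_{I_i}|\psi|^2\bigr)\tau_i.
\end{equation}
By H\"older's inequality, the series converges in every $L^p$, uniformly
in $i$. This proves (i), the moment bounds for $\xi_i$, and (ii). The
expectation of the integral in (iii) is at most
\[
 \sum_{3^i\le J}\ \sum_{l\ge0}\E[\xi_i\xi_{i+l}\vartheta_{i,l}]\le C\log J.
\]

\subsection{The variance in the Gaussian case}

We prove (iv) by averaging. Let $\bar\omega:=\frac23(a-s)+\frac13(b-s)$.
The matrix $\Sigma:=S^\top S$ satisfies
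$d\Sigma=S^\top dB+dB^\top S+(s+\omega)I\,dt$. For a symmetric matrix
$\theta\ge0$ put $\theta_x:=\theta(I+2x\theta)^{-1}$, so that
$\partial_x\theta_x=-2\theta_x^2$. It\^o's formula gives
\begin{multline}\label{eq:laplace}
 \E\bigl[e^{-\tr\theta\Sigma_u}\bigm|(S_x)_{x\le t}\bigr]\\
 =\exp\Bigl(-\tr(\theta_{u-t}\Sigma_t)
 -\int_t^u(s+\omega(x))\tr\theta_{u-x}\,dx\Bigr).
\end{multline}
Replace $\theta$ by $\theta/u$ and let $u\to\infty$. The limit is
$\det(I+2\theta)^{-(s+\bar\omega)/2}$. Thus $\Sigma_u/u$ converges in
law, also conditionally on the path up to any fixed time, to the Wishart
law $\varpi$ with $s+\bar\omega$ degrees of freedom. This law is carried
by the positive definite matrices.

Let $\bar S$ solve \eqref{eq:core} with $\bar\omega$ in place of
$\omega$, starting from the square root of a matrix with law $\varpi$.
Define the other barred quantities by replacing $S$ by $\bar S$ and
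$\chi$ by $\frac13$. The bounds of Section~\ref{app:moments} and formula
\eqref{eq:laplace} hold for them by the same proofs. In particular,
$\bar\Sigma_t/t$ has law $\varpi$ for all $t$.

We claim that, in the sense of finite-dimensional laws,
\begin{equation}\label{eq:averaging}
 (\xi_{i+l})_{l\ge0}\Rightarrow(\bar\xi_l)_{l\ge0}\qquad(i\to\infty).
\end{equation}
The process $S^{(i)}_t:=3^{-i/2}S_{3^it}$ solves \eqref{eq:core} with
coefficient $\omega(3^it)$. The $\xi_{i+l}$ are obtained from it by
\eqref{eq:corrector} and \eqref{eq:V}, with $\chi(3^it)$ in place of
$\chi$. Left multiplication of $S$ by a constant orthogonal matrix
preserves \eqref{eq:core} and $\cL'$. It conjugates $\cL$ by an isometry
that fixes $w$ and commutes with $\cL'$, so it preserves $v$. We may
therefore take $S_1^{(i)}$ positive definite. We may also assume that
$S^{(i)}_1\to\bar S_1$ almost surely and that all equations have the
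same Brownian motion.

On a bounded interval, $\bar S$ stays in a compact set of invertible
matrices, and
\[
 \int_1^t\bigl(\omega(3^iu)-\bar\omega\bigr)\bar S_u^{-\top}du\to0
\]
uniformly. The noise cancels in $S^{(i)}-\bar S$, so Gronwall's
inequality gives $S^{(i)}\to\bar S$ locally uniformly. The corresponding
operators $\cL,\cL'$ are then locally bounded and converge weakly in
time to $\bar\cL,\bar\cL'$. If the integral in \eqref{eq:corrector} is
cut off at a fixed time, the corrector solves a linear differential
equation with these coefficients and zero terminal value. It therefore
converges uniformly. The cutoff error is uniformly small by
\eqref{eq:tail}. Inserting this in \eqref{eq:V} proves
\eqref{eq:averaging}, and also shows that $(\bar\xi_l)$ is stationary.

By the Markov property, scaling, and the invariance just used, the
conditional expectation of $\bar\xi_l$ given $(\bar S_x)_{x\le3^l}$ is
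$\varphi(3^{-l}\bar\Sigma_{3^l})$ for one function
$\varphi\in L^2(\varpi)$. Approximate $\varphi$ by bounded continuous
functions and use \eqref{eq:laplace}. For every fixed $t$ this gives
$\E[\bar\xi_l\mid(\bar S_x)_{x\le t}]\to\E\bar\xi_0$ in $L^2$. Since
$\bar\xi_0$ is an $L^2$ limit of functions of such initial segments,
$\operatorname{Cov}(\bar\xi_0,\bar\xi_l)\to0$. With
\eqref{eq:averaging} and uniform integrability, we obtain
\[
 \lim_{l\to\infty}\lim_{i\to\infty}
 \E\Bigl|\frac{\xi_i+\dots+\xi_{i+l-1}}l-\E\bar\xi_0\Bigr|=0.
\]
Grouping the $\xi_i$ into blocks of length $l$ shows that
$\cV_J/\log J\to\E\bar\xi_0/\log3$ in $L^1$. We call this limit
$\kappa^2\dim\cW$. It is positive, because neither group fixes a nonzero
vector of $\cW$, and hence
\[
 \bar v\ge c|\bar S|^{-2}\bigl(|\bar\psi|^2+|\bar\psi+w|^2\bigr)
 \ge\tfrac c2|\bar S|^{-2}|w|^2.
\]

For $s=1$, direct calculation gives $\bar\cL w=\frac{2a}3\bar S^{-2}w$
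and $\bar\cL'w=\frac b3\bar S^{-2}w$. Therefore
\[
 \bar\psi=-\frac b{2a+b}\,w,\qquad
 \bar v=\frac{4ab\,|w|^2}{3(2a+b)}\,\bar S^{-2}.
\]
We have $|w|^2=(a-1)(b-1)/(ab)$, and $\bar S_t^2/t$ is chi-squared with
$(2a+b)/3$ degrees of freedom. So $\E\bar S_t^{-2}=3/((2a+b-6)t)$ and
\[
 \kappa^2\dim\cW=\frac{4(a-1)(b-1)}{(2a+b)(2a+b-6)}.
\]
Since $\dim\cW=(a-1)(a+2)(b-1)(b+2)/4$, this is \eqref{eq:kappa}.

\subsection{The critical case}
\label{app:critical}

In case (C), $a=b=2$ and $s=\omega=1$. Thus $|S_t|$ is the modulus of a
planar Brownian motion started at the origin at time zero, and
$H_\infty=\infty$. On $\cW$ we have $\cL=2(1-\chi)S^{-2}I$ and
$\cL'=2\chi S^{-2}I$, and $|w|^2=\frac14$. Hence $\psi_t=-\gamma_tw$,
where
\begin{gather*}
 \gamma_t=\int_t^\infty2\chi(u)e^{-2(H_u-H_t)}\,dH_u\in[0,1],\\
 d\gamma=2(\gamma-\chi)\,dH,\qquad d\cV=(\gamma-\chi)^2dH.
\end{gather*}
This proves (i). Within a stage, $d(\gamma-\chi)^2=4\,d\cV$. The
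increment of $\cV$ over a stage is therefore at most $\frac14$. It is
also at most the increment of $H$.

Put $H_t^+:=\int_1^t1_{\{|S|>1\}}dH$. Let $\Delta\cV$ and $\Delta H^+$
denote increments over a cycle $[3l,3l+3]$ with $l\ge1$, and let $\E_x$
denote expectation given $|S_{3l}|=x$. Both increments are at most $3$.
Both are at most $12/x^2$ unless $|S|$ falls to $x/2$ during the cycle,
which has probability at most $Ce^{-cx^2}$. Consequently,
\begin{equation}\label{eq:cycle1}
 \E_x\Delta\cV\le\frac C{1+x^2}.
\end{equation}
By Brownian scaling, $\gamma_{3l}$ has the law of the integral of
$\chi(x^2u)$ against a random probability density in $u$ that does not
depend on $x$. As $x\to\infty$, it tends to $\frac13$ in probability.
The same holds uniformly on the cycle, since $|d\gamma|\le2\,dH$. Thus
$x^2\Delta\cV\to2\cdot\frac19+\frac49=\frac23$ and $x^2\Delta H^+\to3$
in probability. The bounds above give uniform integrability, so
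\begin{equation}\label{eq:cycle2}
 \E_x\bigl|\Delta\cV-\tfrac29\Delta H^+\bigr|=o(x^{-2}).
\end{equation}
The density of $|S_t|$ is $(x/t)e^{-x^2/(2t)}$. Integrating
\eqref{eq:cycle1} against it gives $\E\Delta\cV\le C\log(l+1)/l$, which
proves (ii). Integrating \eqref{eq:cycle2} gives $o(l^{-1}\log l)$, and
therefore
\[
 \E\bigl|\cV_J-\tfrac29H_J^+\bigr|=o(\log^2J).
\]
The theorem on big windings \cite{MY,PY} states the following. The
winding of a planar Brownian motion up to time $t$, counted only outside
the unit disc and multiplied by $2/\log t$, converges to the law with
characteristic function $1/\cosh x$. Given the modulus, this winding is
centered Gaussian with variance $H_t^++O(1)$. Hence
\[
 \E\exp\bigl(-2x^2H_t^+/\log^2t\bigr)\to1/\cosh x.
\]
As $\dim\cW=4$, we have $\zeta_J=H_J^+/(18\log^2J)+o_\Pb(1)$, and (iv)
follows.

Finally, $\cV_u-\cV_t$ is at most the sum of
$\int_t^u\gamma(1-\chi)\,dH$ and $\int_t^u(1-\gamma)\chi\,dH$. These two
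integrals differ by $(\gamma_u-\gamma_t)/2$, so
\[
 \cV_u-\cV_t\le\tfrac12
 +2\min\Bigl\{\int_t^u(1-\chi)\,dH,\int_t^u\chi\,dH\Bigr\}.
\]
Since $dH=|S|^{-2}dt$, this gives
$\vartheta(t,u)\le Ce^{-c(\cV_u-\cV_t)}$. The integral in (iii) is then
at most $C\cV_J=O_\Pb(\log^2J)$. This completes the proof of
Lemma~\ref{lem:V}.\qed

\end{document}
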